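# Zero Eigenvalues of U-Statistic Covariance Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study covariance matrices whose entries are U-statistics, in the null case of i.i.d. data. We show that, with high probability, they stay invertible up to the exact dimension beyond which linear algebra forces them to be singular. For every distribution of the data and every non-additive kernel with a finite fourth moment, we find the exponential rate of the probability of having $k$ zero eigenvalues. For antisymmetric kernels this rate is explicit. Whenever it is nonzero we also obtain the exact asymptotics, outside one family of step kernels.

## 1. Introduction

Pearson's correlation matrix of $p$ variables observed $n$ times is singular as soon as $p\ge n$. Kendall's matrix need not be, because Kendall's $\tau$ is a scalar product of vectors indexed by the $\binom n2$ pairs of observations. This matters wherever the matrix has to be inverted, and Espana, Le Coz and Smerlak [7] regard it as central to the performance of Kendall-like estimators in portfolio construction. Benaych-Georges and Espana [4] extended these estimators to U-statistics of any degree $d$, and proposed to investigate them at high ratios $p/n$. Counting dimensions, however, only bounds the rank from above. The matching lower bound is easy for an analytic kernel and data with a density. It is a real problem for rank-based or clipped kernels, and for data with ties.

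Random Matrix Theory describes the bulk of the spectrum of these matrices. Affine images of Marčenko–Pastur laws appear when $p$ is proportional to $n$ [3, 4], and another such law appears for Kendall's matrix when $p$ is proportional to $n^2$ [5]. These limits cannot decide invertibility, since they are insensitive to $o(p)$ eigenvalues.

For matrices with independent entries, invertibility has a long history. Komlós [14] proved that a Bernoulli matrix is invertible with high probability, Kahn, Komlós and Szemerédi [12] obtained an exponential bound, and Tikhomirov [19] found the sharp rate. Other discrete laws, higher coranks and exact asymptotics are treated in [10, 11, 9]. Our matrices are of a different nature: each variable supplies $n$ random numbers to a vector whose dimension can be of order $n^d$. The closest results concern random tensors. Their linear independence was established up to a fraction $1-o(1)$ of the dimension in [1, 2, 20]. Answering a question of Baldi and Vershynin, Luh [15] recently reached the full dimension for tensor powers of random sign vectors, with probability tending to one.

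Here we treat all non-additive kernels with a fourth moment, all distributions and all fixed coranks, up to the full dimension and with the sharp rate. At the exponential scale, zero eigenvalues have only two causes: variables on which the kernel vanishes identically, and variables that the kernel cannot tell apart. For antisymmetric kernels the first cause always determines the rate.

The proof builds on the basis exchange argument of [12], also used in [18]. In those papers it is combined with a Fourier comparison between the law of a row and a sparser law, which relies on the independence of the entries. We replace that comparison by a second moment inequality for *pairs of variables sharing a small fraction of their observations*.

## 2. Main results

Fix integers $d\ge2$ and $q\ge1$, a standard Borel probability space $(\mathcal S,\nu)$ and a measurable kernel $\phi:\mathcal S^d\to\mathbb R^q$. For $n\ge d$, let $[n]^d_{\ne}$ be the set of $d$-tuples of distinct elements of $[n]=\{1,\dots,n\}$. The *profile* of $x\in\mathcal S^n$ and the *$\phi$-covariance* of $x,y\in\mathcal S^n$ are
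$$
A(x)=\big(\phi(x_{i_1},\dots,x_{i_d})\big)_{(i_1,\dots,i_d)\in[n]^d_{\ne}},
\qquad
\mathcal{COV}^\phi(x,y)=\frac{\langle A(x),A(y)\rangle}{|[n]^d_{\ne}|}. \tag{1}
$$
We call $\phi$ *antisymmetric* if $q=1$ and $\phi$ changes sign when two arguments are swapped. In that case (1) is the coefficient of [4].

Let $X(1),\dots,X(p)$ be independent with law $\mu=\nu^{\otimes n}$, and set
$$
M=\big[\mathcal{COV}^\phi(X(l),X(l'))\big]_{1\le l,l'\le p}.
$$
The *corank* of $M$ is the multiplicity of its eigenvalue $0$. The $\phi$-correlation matrix, obtained by normalizing the diagonal, has the same corank whenever it is defined. We make one assumption throughout.

**(H)** The kernel belongs to $L^4(\nu^{\otimes d})$ and is not *additive*, that is, not almost everywhere of the form $g_1(x_1)+\dots+g_d(x_d)$ with square integrable $g_i$.

Let $H$ be the range of the second moment matrix of $A(X(1))$, and let $N=\dim H$. All profiles lie in $H$ almost surely, so $M$ has rank at most $N$. The event $\{\operatorname{corank}M\ge k\}$ is therefore only of interest when $p<N+k$.

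Among antisymmetric kernels in $L^4$, (H) excludes only $\phi=0$ and the Pearson kernels $\phi(x,y)=g(y)-g(x)$. For the others, setting $\partial\phi(x_0,\dots,x_d)=\sum_{i}(-1)^i\phi(x_0,\dots,\widehat{x_i},\dots,x_d)$, we have
$$
N=\binom{n-1}{d-1}\ \text{ if }\partial\phi=0\text{ a.e.},\qquad N=\binom nd\ \text{ otherwise}. \tag{2}
$$
Both facts follow from Lemma 4.1. Finally, define
$$
z_n=\mathbb P(M_{11}=0),\qquad z=\max\{\nu(B):\ \phi=0\text{ a.e. on }B^d\}. \tag{3}
$$
By Lemma 4.3 the maximum is attained, so that $z<1$, and we have $z_n\ge z^n$ and $z_n^{1/n}\to z$. We call $\phi$ a *balanced step kernel* if $d=2$ and $\mathcal S$ has a finite partition into sets $S_i$ of measure $z$ such that $\phi$ is a.e. constant on each $S_i\times S_j$.

**Theorem 2.1.** *Let $\phi$ be antisymmetric and satisfy (H), and fix $k\ge1$. Then, as $n\to\infty$, uniformly in $k<p<N+k$,*
$$
\mathbb P(\operatorname{corank}M\ge k)=\big(z^k+o(1)\big)^n. \tag{4}
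$$
*If moreover $z>0$ and $\phi$ is not a balanced step kernel (which is automatic for $d\ge3$), then*
$$
\mathbb P(\operatorname{corank}M\ge k)=(1+o(1))\binom pk z_n^k. \tag{5}
$$

We deduce this from a bound that requires no symmetry and also reaches below the exponential scale. For $\kappa>0$, let
$$
\chi_n(\kappa)=\sum_a\mathbb P\big(A(X(1))=a\big)^{1+\kappa}, \tag{6}
$$
where the sum runs over the atoms of the profile. For an integer $k$, this is the probability that $k+1$ independent variables have the same profile. By Lemma 4.3, the limit $\chi(k)=\lim_n\chi_n(k)^{1/n}$ exists. It is smaller than $1$ because $\phi$ is not a.e. constant.

**Theorem 2.2.** *Let $\phi$ satisfy (H). Set $c=1/(100d^2)$ and $\ell=\lfloor n^{1-c}\rfloor$. For all sufficiently large $n$, all integers $1\le j,k\le\sqrt n$ and all $j\le p<N+k$,*
$$
\mathbb P\left(\begin{array}{c}\operatorname{corank}M\ge k\text{ and no }j\times j\\ \text{principal minor of }M\text{ vanishes}\end{array}\right)
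\le p^{j+k}\left[\binom n\ell\,\chi_{n-\ell}(k/j)\right]^j+e^{-n^{1+c}}. \tag{7}
$$
*Consequently, for fixed $k\ge1$, uniformly in $k<p<N+k$,*
$$
\mathbb P(\operatorname{corank}M\ge k)^{1/n}\longrightarrow\max\{z^k,\chi(k)\}. \tag{8}
$$

**Corollary 2.3.** *Let $\nu$ be an atomless law on $\mathbb R$ and $\phi(x_1,\dots,x_d)=\prod_{i<i'}\operatorname{sgn}(x_{i'}-x_i)$, so that $M$ is Kendall's matrix when $d=2$. Then $N=\binom nd$ for even $d$ and $N=\binom{n-1}{d-1}$ for odd $d$. For fixed $k\ge1$, uniformly in $k<p<N+k$,*
$$
\frac1{(n!)^k}\le\mathbb P(\operatorname{corank}M\ge k)\le\frac{e^{O(n^{1-c}\log n)}}{(n!)^k}.
$$

**Remark 2.4.** Taking $k=1$ and $p=N$ in (8) shows that, under (H), the rank of $M$ equals $\min(p,N)$ for every $p$, outside an event of exponentially small probability.

**Remark 2.5.** The kernels used in [7] are $\operatorname{sgn}(y-x)$ and $\tanh(y-x)$. For both, $\partial\phi\ne0$ at any three distinct points. Hence (H) holds and $N=\binom n2$, unless $\nu$ is carried by two points. Here $z$ is the largest mass of an atom of $\nu$. If in addition $\nu$ has an atom and is not uniform on a finite set, (5) reads
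$$
\mathbb P(M\text{ is singular})=(1+o(1))\,p\sum_a\nu(\{a\})^n,\qquad 2\le p\le\tbinom n2.
$$

**Remark 2.6.** Let $\nu$ be a nondegenerate law on $\mathbb R$ with a finite moment of order $4d$, and let $\phi$ list the monomials of degree at most $d$. Then $M$ is invertible exactly when arbitrary values at $X(1),\dots,X(p)$ can be interpolated by a polynomial of degree at most $d$. Here $z=0$ and $\chi_n(\kappa)=(\sum_a\nu(\{a\})^{1+\kappa})^n$, and a $2\times2$ principal minor vanishes only if two points coincide.

Suppose that $\nu$ has an atom and is not uniform on a finite set. By the Cauchy–Schwarz inequality, $\chi_n(1/2)^2$ is exponentially smaller than $\chi_n(1)$. Thus (7) with $j=2$, together with inclusion–exclusion, shows that for $2\le p\le N$ interpolation fails with probability $(1+o(1))\binom p2(\sum_a\nu(\{a\})^2)^n$.

**Remark 2.7.** Some additive term is needed in (7). Take $\nu$ uniform on $[0,1]$ and $\phi(x,y)=y-x+\operatorname{sgn}(y-x)$, so that $z_n=\chi_n(\kappa)=0$. The quantity $\partial\phi(x_1,x_2,x_3)-\partial\phi(x_4,x_5,x_6)$ is linear in the profile and vanishes with probability $1/2$. For $p=N$, the matrix is therefore singular with probability at least $2^{-N}$. We have not optimized $c$, and we do not address the size of the smallest nonzero eigenvalue.

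**Remark 2.8.** The idea of the proof is as follows. If the profile lies in a proper subspace $V$ of $H$, then the square of some low-degree function vanishes. The indicator of this event is thus correlated with a low-degree function. As a result, two variables sharing $o(n)$ observations both fall in $V$ slightly more often than two independent ones do. This small gain can be collected about $N/2$ times, and $N$ is at least of order $n^2$. The total gain is superexponential in $n$, which shows that the data almost never span a proper subspace of large mass. For additive kernels $N=O(n)$, and this is why they are excluded.

## 3. Proofs

### 3.1. Notation

Constants $C$ depend only on $\phi$ and $\nu$, and $n$ is large in terms of these data. We write $\Omega=\mathcal S^n$ and $x_J=(x_i)_{i\in J}$. Conditioning on $x_J$ always means integrating over the other coordinates, so it makes sense for every value of $x_J$.

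Each $f\in L^2(\mu)$ has an orthogonal Hoeffding decomposition $f=\sum_{U\subset[n]}f_U$, see [8]. The component $f_U$ depends only on $x_U$ and has mean zero in each of these coordinates, and $\mathbb E[f\mid x_J]=\sum_{U\subset J}f_U$. Let $r$ be the largest order $|U|$ of a nonzero component of a coordinate of $\phi$. By (H) and Lemma 4.1,
$$2\le r\le d,\qquad C^{-1}n^r\le N\le Cn^r.$$

For $|S|\le r$, consider the span of the $S$-components of all coordinates of $A$. It is a finite-dimensional subspace of $L^4$ which, up to relabelling the variables, depends only on $|S|$. Choosing an orthonormal basis for each value of $|S|$ gives an orthonormal family $(e_\alpha)$ with the following properties. Each $e_\alpha$ is a function of $x_{S_\alpha}$, where $|S_\alpha|\le r$, and has mean zero in each of these coordinates. Moreover $\|e_\alpha\|_4\le C$, and each set occurs at most $C$ times as $S_\alpha$. After modifying $A$ on a null set, we have
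$$
A(x)=\sum_\alpha e_\alpha(x)\,b_\alpha\quad\text{for all }x\in\Omega,\qquad b_\alpha=\mathbb E[e_\alpha A]\in H. \tag{9}
$$
Each coordinate of $A$ still depends only on its own $d$ observations.

For $0\le v\le n$, a *$v$-pair* $(x,y)$ is obtained by drawing $x$ from $\mu$, choosing a uniform $v$-subset $J$ of $[n]$, setting $y_J=x_J$, and drawing the other coordinates of $y$ afresh from $\nu$. Its law $\mathbb P_v$ is symmetric, and
$$
\langle f,g\rangle_v:=\mathbb E_v[f(x)g(y)]=\sum_U\lambda_{|U|}(v)\,\mathbb E[f_Ug_U],
\qquad\lambda_i(v)=\binom vi\Big/\binom ni. \tag{10}
$$
This bilinear form is positive semidefinite. The numbers $\lambda_i(v)$ are nondecreasing in $v$ and satisfy $\lambda_i(v)\le2^{-i}\lambda_i(2v)$.

With $\varepsilon=1/(40r)$, we use the parameters
$$
s=\lfloor n^{1-\varepsilon/r}\rfloor,\quad\gamma=n^{-3\varepsilon},\quad t=\lceil n^{r-4\varepsilon}\rceil,\quad u=\lfloor n^{1-6\varepsilon}\rfloor,\quad D=\lfloor n^\varepsilon\rfloor. \tag{11}
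$$
Note that $s=o(\ell)$ and $2c<\varepsilon/2$.

For $J\subset[n]$, let $A^J$ be the part of the profile indexed by the tuples that avoid $J$, and set
$$
w(x)=\max_{|J|=\ell}\ \mu\{y:A^J(y)=A^J(x)\}.
$$
Bounding the maximum by a sum gives
$$
\mathbb E[w^\kappa]\le\binom n\ell\chi_{n-\ell}(\kappa). \tag{12}
$$
For $\theta\ge0$ and a subspace $V\subset H$, we write
$$\Omega_\theta=\{w\le\theta\},\qquad\mu_\theta(V)=\mu\{x\in\Omega_\theta:A(x)\in V\}.$$

### 3.2. Proof of Theorem 2.2

The proof rests on Lemmas 3.1 and 3.2, which are established in Sections 3.4 and 3.5. Fix $\theta\ge0$ and a subspace $V_0\subset H$ with $\dim V_0\le\sqrt n$. For a subspace $V\supset V_0$, call a family of points of $\Omega$ *free in $V$* if their profiles belong to $V$ and are linearly independent modulo $V_0$.

Let $x^1,\dots,x^h$ be independent with law $\mu$, where $h\ge0$ and $\dim V_0+h<N$. Set
$$\mathbf V=V_0+\operatorname{span}\big(A(x^1),\dots,A(x^h)\big).$$
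Let $\mathcal E$ be the event that these points all belong to $\Omega_\theta$ and form a free family in $\mathbf V$.

**Lemma 3.1.** *Let $(y^1,\dots,y^a)$ be a random element of $\Omega^a$ with an arbitrary law, and let $\Lambda(V)$ be the probability that it is free in $V$. For every $G>0$,*
$$
\mathbb P\big(\mathcal E,\ \Lambda(\mathbf V)\ge G\mu_\theta(\mathbf V)^a>0\big)\le\frac1G\binom ha.
$$

**Lemma 3.2.** *Let $m=\lfloor(N-t-\dim V_0)/2\rfloor$. If $V_0\subset V\subsetneq H$ and $\sigma:=\mu_\theta(V)>\theta$, then at least one of the following holds.*

*(a) The $2s$ points of $s$ independent $2s$-pairs are free in $V$ with probability at least $(2^{D/4}-2)^s\sigma^{2s}$.*

*(b) The $2m$ points of $m$ independent $s$-pairs are free in $V$ with probability at least $(1+\gamma)^m\sigma^{2m}$.*

Apply Lemma 3.1 to these two laws. Since $h-2m\le t$, we get
$$
\mathbb P\big(\mathcal E,\ \mu_\theta(\mathbf V)>\theta\big)\le\frac{N^{2s}}{(2^{D/4}-2)^s}+\frac{N^t}{(1+\gamma)^m}\le e^{-n^{1+2c}}. \tag{13}
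$$
Indeed, the first term is at most $e^{-Ds/C}$, and $Ds\ge n^{1+\varepsilon/2}/C$. In the second, $m\ge N/3$ and $t\log N=o(\gamma N)$, so it is at most $\exp(-n^{r-3\varepsilon}/C)$. The bound (13) is uniform in $\theta$, $V_0$ and $h$.

We now prove (7). By symmetry, at the cost of a factor $p^j$, we may restrict to the event that $X(1),\dots,X(j)$ have the $j$ largest values of $w$. Condition on these $j$ variables. We may assume that their profiles are independent, since otherwise a $j\times j$ principal minor vanishes. Let $V_0$ be the span of these profiles and let $\theta=\min_{l\le j}w(X(l))$. On the event under study, all other variables belong to $\Omega_\theta$.

Call an index $l>j$ *redundant* if $A(X(l))$ is in the span of the preceding profiles. The corank of $M$ is the number of redundant indices. There are at most $p^k$ possibilities for the set $K$ of the first $k$ of them.

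Fix $K$, and take as $x^1,\dots,x^h$ the variables with indices in $\{j+1,\dots,\max K\}\setminus K$. Then $j+h\le p-k<N$. Our event implies that $\mathcal E$ holds and that every $X(l)$ with $l\in K$ lies in $\Omega_\theta$ and has its profile in $\mathbf V$. These $k$ variables are independent of $x^1,\dots,x^h$. By (13), the conditional probability is therefore at most
$$
\mathbb E\big[\mathbf 1_{\mathcal E}\,\mu_\theta(\mathbf V)^k\big]\le\theta^k+e^{-n^{1+2c}}.
$$
Finally, $\theta^k\le\prod_{l\le j}w(X(l))^{k/j}$. Taking expectations, and using (12) and $p^{j+k}=e^{O(\sqrt n\log n)}$, we obtain (7).

To prove (8), we separate the zero profiles from the others. If exactly $k-i$ profiles vanish, with $1\le i\le k$, then the remaining $p-k+i<N+i$ variables must produce corank at least $i$. Applying (7) to them with $j=1$ gives
$$
\mathbb P(\operatorname{corank}M\ge k)\le\binom pkz_n^k+\sum_{i=1}^k\big(z^{k-i}\chi(i)+o(1)\big)^n. \tag{14}
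$$
Observe that $\chi_n(\kappa)=\mathbb E[\pi^\kappa]$, where $\pi(x)=\mu\{y:A(y)=A(x)\}$. Jensen's inequality gives $\chi(i)\le\chi(k)^{i/k}$, hence $z^{k-i}\chi(i)\le\max\{z^k,\chi(k)\}$. This is the upper bound in (8).

Conversely, $k$ zero profiles force corank at least $k$, and so do $k+1$ equal profiles. The probability is thus at least $\max\{z_n^k,\chi_n(k)\}$. ∎

### 3.3. Proofs of Theorem 2.1 and Corollary 2.3

The following lemma is proved in Section 3.6.

**Lemma 3.3.** *If $\phi$ is antisymmetric and satisfies (H), then $\chi(k)\le z^k$ for all $k\ge1$. If $z>0$ and $\phi$ is not a balanced step kernel, all these inequalities are strict.*

Together with (8), it gives (4). When the inequalities are strict, the sum in (14) is exponentially smaller than $z^{kn}\le z_n^k$. On the other hand, exactly $k$ profiles vanish with probability
$$\binom pkz_n^k(1-z_n)^{p-k}=(1+o(1))\binom pkz_n^k.$$
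This proves (5). ∎

For the corollary, $\partial\phi$ is antisymmetric and equals $\sum_{i=0}^d(-1)^i$ at increasing arguments. Lemma 4.1 then gives (H) and the value of $N$. Also $z_n=0$.

Let $n\ge d+2$. For indices $i\ne i'$ and a tuple $T$ of $d-1$ other indices, the product $\phi(x_i,x_T)\phi(x_{i'},x_T)$ is $(-1)^b$, where $b$ counts the entries of $x_T$ between $x_i$ and $x_{i'}$. It is independent of $T$ exactly when none or all of the other observations lie between $x_i$ and $x_{i'}$. The profile therefore determines the unoriented cycle that visits the observations in increasing order. Each profile thus comes from at most $2n$ rankings, and
$$(n!)^{-k}\le\chi_n(k)\le(2n/n!)^k.$$
The lower bound follows. The upper bound is (7) with $j=1$, since $\binom n\ell$ and $n!/(n-\ell)!$ are at most $n^\ell$. ∎

### 3.4. Proof of Lemma 3.1

This is the exchange argument of [12, 18], written so as to apply to laws that are not discrete. Take $(y^1,\dots,y^a)$ independent of $(x^1,\dots,x^h)$. For an $a$-subset $K$ of $[h]$, let $V_K$ be the span of $V_0$, the profiles of $y^1,\dots,y^a$, and the profiles of the $x^i$ with $i\notin K$.

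Suppose that $\mathcal E$ holds and that $(y^1,\dots,y^a)$ is free in $\mathbf V$. The Steinitz exchange lemma in $\mathbf V/V_0$ provides a set $K$ with $V_K=\mathbf V$. Interpreting fractions with zero denominator as zero, we obtain
$$
\mathbb E\left[\frac{\mathbf 1_{\mathcal E}\,\Lambda(\mathbf V)}{\mu_\theta(\mathbf V)^a}\right]
\le\sum_{|K|=a}\mathbb E\left[\frac{\prod_{i\in K}\mathbf 1\{x^i\in\Omega_\theta,\ A(x^i)\in V_K\}}{\mu_\theta(V_K)^a}\right].
$$
The points $x^i$ with $i\in K$ are independent of $V_K$, so each term on the right is at most $1$. Markov's inequality concludes the proof. ∎

### 3.5. Proof of Lemma 3.2

We use three facts. The first is a variant of Odlyzko's bound [16] on the number of sign vectors in a subspace.

**Fact 3.4.** *Let $W\subset H$ be a subspace and let $J_0\subset[n]$ satisfy $|J_0|+d\dim W\le\ell$. For every value of $x_{J_0}$,*
$$\mathbb P\big(x\in\Omega_\theta,\ A(x)\in W\mid x_{J_0}\big)\le\theta.$$

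**Fact 3.5.** *Let $W\subsetneq H$ be a subspace, and let $g:\Omega\to[0,1]$ be measurable and vanish wherever $A(x)\notin W$.*

*(i) We have $\langle g,g\rangle_s\ge(1+2\gamma)(\mathbb Eg)^2$.*

*(ii) Suppose that $\dim W\le N-t$ and $|J|\le4Du$, and let $I$ be a uniform $u$-subset of $[n]\setminus J$. For every value of $x_J$, averaging also over $I$,*
$$\mathbb E\big[\mathbb E[g\mid x_{J\cup I}]^2\ \big|\ x_J\big]\ge\sqrt n\ \mathbb E[g\mid x_J]^2.$$

**Fact 3.6.** *Let $f$ be the indicator of a measurable subset of $\Omega$, and let $W\subset H$ be a subspace with $\dim W<N-t$. Write $W_x=W+\mathbb RA(x)$ and*
$$F(v)=\mathbb P_v\big(f(x)=f(y)=1,\ W_x=W_y\big).$$
*Then $F(s)\le2^{1-D}F(2s)$.*

Let us first deduce the lemma. Put $f(x)=\mathbf 1\{x\in\Omega_\theta,\ A(x)\in V\}$, so that $\mathbb Ef=\sigma$. Draw the pairs one after another, and let $W$ be the span of $V_0$ and the profiles drawn so far. Call the next pair $(x,y)$ *successful* if $f(x)=f(y)=1$ and $A(x),A(y)$ are independent modulo $W$. If all pairs are successful, their points are free in $V$. It therefore suffices to bound from below the probability of success, given that the earlier pairs were successful.

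*Case 1: $\langle f,f\rangle_{2s}\ge2^{D/4}\sigma^2$.* We draw $s$ independent $2s$-pairs. A pair with $f(x)=f(y)=1$ fails only if $A(x)\in W$ or $A(y)\in W_x$. Both subspaces have dimension at most $\sqrt n+2s$, and $2s+d(\sqrt n+2s)\le\ell$.

Condition on the shared set of indices, and also on $y$ for the first kind of failure and on $x$ for the second. Fact 3.4 bounds the probability of each kind by $\sigma\theta\le\sigma^2$. Each pair thus succeeds with probability at least $(2^{D/4}-2)\sigma^2$, which gives (a).

*Case 2: $\langle f,f\rangle_{2s}<2^{D/4}\sigma^2$.* We draw $m$ independent $s$-pairs. Before each draw, $\dim W\le N-t-2$. Since $F(2s)\le\langle f,f\rangle_{2s}$, Fact 3.6 gives
$$F(s)\le2^{1-3D/4}\sigma^2.$$
A pair with $f(x)=f(y)=1$ fails only if $A(x)\in W$, or $A(y)\in W$, or $W_x=W_y$. Let $g=f\mathbf 1\{A\in W\}$. We have $\langle g,g\rangle_s\le F(s)$ and $\langle f,f\rangle_s\le\langle f,f\rangle_{2s}$. By the Cauchy–Schwarz inequality for the form (10), these failures have total probability at most
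$$
2\langle g,f\rangle_s+F(s)\le2\sqrt{F(s)\,2^{D/4}\sigma^2}+F(s)\le5\cdot2^{-D/4}\sigma^2\le\gamma\sigma^2.
$$
Fact 3.5(i), applied to $V$, gives $\langle f,f\rangle_s\ge(1+2\gamma)\sigma^2$. Each pair thus succeeds with probability at least $(1+\gamma)\sigma^2$, which gives (b). ∎

*Proof of Fact 3.4.* Choose $\dim W$ coordinates that determine a vector of $W$. As coordinates of the profile, they involve at most $d\dim W$ observations. Let $J$ be an $\ell$-set containing the indices of these observations and $J_0$, and fix $x_J$.

All completions $x$ with $A(x)\in W$ now have the same profile. If none of them is in $\Omega_\theta$, the conditional probability is zero. If one of them, $x^*$, is in $\Omega_\theta$, the event is contained in $\{A^J(x)=A^J(x^*)\}$. This last event does not depend on $x_J$ and has probability at most $w(x^*)\le\theta$. Integrate over $x_{J\setminus J_0}$. ∎

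*Proof of Fact 3.5.* As in the proof of Rao's bound for orthogonal arrays [17], we test against squares of low-degree functions. We treat both parts together, taking $J=\emptyset$ and $|I|=s$ in (i).

Consider the vectors $a\in H$ orthogonal to $W$ and to all $b_\alpha$ with $S_\alpha\cap J\ne\emptyset$. They form a space of dimension at least $N-\dim W-C|J|n^{r-1}$. This is at least $1$ in (i). It is at least $t/2$ in (ii), because $Dun^{r-1}=o(t)$.

By (9), the corresponding functions $\langle a,A\rangle$ do not depend on $x_J$. They vanish wherever $g\ne0$, and the map $a\mapsto\langle a,A\rangle$ is injective from $H$ into $L^2(\mu)$. Choose orthonormal functions $Q_1,\dots,Q_L$ of this kind, with $L=1$ in (i) and $L=\lceil t/2\rceil$ in (ii), and set
$$R=\frac1L\sum_{i=1}^LQ_i^2.$$
Then $gR=0$ and $\mathbb ER=1$. By Lemma 4.2, $R$ has no component of order above $2r$. Its variance is at most $C$ in (i) and at most $Cn^{4\varepsilon-1}$ in (ii).

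Fix $x_J$, and take expectations and Hoeffding components in the remaining variables. From
$$0=\mathbb E[gR]=\mathbb Eg+\sum_{1\le|U|\le2r}\mathbb E[g_UR_U]$$
we get
$$
(\mathbb Eg)^2\le\operatorname{Var}(R)\sum_{1\le|U|\le2r}\|g_U\|_2^2.
$$
Moreover,
$$
\mathbb E\big[\mathbb E[g\mid x_I]^2\big]=\sum_U\mathbb P(U\subset I)\|g_U\|_2^2\ge(\mathbb Eg)^2+\Big(\frac{|I|}{2n}\Big)^{2r}\sum_{1\le|U|\le2r}\|g_U\|_2^2.
$$
In (i), the right side is at least $(1+n^{-2\varepsilon}/C)(\mathbb Eg)^2$, and $n^{-2\varepsilon}/C\ge2\gamma$. In (ii), it is at least $C^{-1}n^{1-12r\varepsilon-4\varepsilon}(\mathbb Eg)^2$, and the exponent is at least $0.65$. ∎

*Proof of Fact 3.6.* We first show that
$$
F(v)=\sum_{i=0}^n\lambda_i(v)\,\omega_i\quad(0\le v\le n)\qquad\text{for some }\omega_0,\dots,\omega_n\ge0. \tag{15}
$$
Identifying subspaces with their orthogonal projectors, we may view $x\mapsto W_x$ as a measurable map into a compact metric space. Take nested finite Borel partitions of this space with mesh tending to zero. Then $F(v)$ is the decreasing limit of
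$$\sum_B\big\langle f\mathbf 1\{W_x\in B\},\,f\mathbf 1\{W_x\in B\}\big\rangle_v,$$
where $B$ runs over the cells. By (10), each such sum has the form (15), with nonnegative coefficients of total mass $\mathbb Ef\le1$. Passing to a subsequence along which the coefficients converge proves (15). In particular, $F$ is nondecreasing.

Next we show that
$$
F(v+u)\ge\sqrt n\,F(v)\qquad\text{for }v\le4Du. \tag{16}
$$
Write a uniform $(v+u)$-set as $J\cup I$, where $J$ is a uniform $v$-set and $I$ is a uniform $u$-subset of its complement. Fix $J$ and $x_J$. For a subspace $W'$, let $g_{W'}=f\mathbf 1\{W_x=W'\}$. Only countably many $W'$ satisfy $\mathbb E[g_{W'}\mid x_J]>0$, and each of them has dimension at most $N-t$.

The two points of a $v$-pair are independent given $J$ and $x_J$. The conditional probability of the event defining $F(v)$ is therefore $\sum_{W'}\mathbb E[g_{W'}\mid x_J]^2$. For a $(v+u)$-pair, the corresponding conditional probability is at least
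$$\sum_{W'}\mathbb E\big[\mathbb E[g_{W'}\mid x_{J\cup I}]^2\ \big|\ x_J\big],$$
with the sum over the same subspaces. Applying Fact 3.5(ii) term by term and integrating gives (16).

Now split (15), at $v=s$, according to whether $i\le D$. For $i\le D\le u$ we have $\lambda_i(u)\ge n^{-D}$. Iterating (16), and using $4Du\le2s$, we obtain
$$
\sum_{i\le D}\lambda_i(s)\omega_i\le n^DF(u)\le n^{D-(4D-1)/2}F(4Du)\le2^{-D}F(2s).
$$
For $i>D$ we have $\lambda_i(s)\le2^{-D}\lambda_i(2s)$, so the other terms also contribute at most $2^{-D}F(2s)$. ∎

### 3.6. Proof of Lemma 3.3

Let $\Phi:(\mathcal S^k)^d\to\mathbb R^k$ be the map that applies $\phi$ to each of the $k$ coordinates. By Lemma 4.3, there is a set $\mathcal C\subset\mathcal S\times\mathcal S^k$ of measure $\chi(k)$ with the following property. For almost all $(x_1,y_1),\dots,(x_d,y_d)$ in $\mathcal C$, every coordinate of $\Phi(y_1,\dots,y_d)$ equals $\phi(x_1,\dots,x_d)$.

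Let $\mathcal C_x\subset\mathcal S^k$ be the section of $\mathcal C$ at $x$. Identify sets with their indicators in the separable space $L^1(\nu^{\otimes k})$, and let $\mathcal B$ be the support of the law of $\mathcal C_x$ under $\nu$. By Fubini's theorem, for almost all $x_1,\dots,x_d$, the map $\Phi$ is a.e. constant on $\mathcal C_{x_1}\times\dots\times\mathcal C_{x_d}$.

Being a.e. constant on $B_1\times\dots\times B_d$ is a closed condition on $(B_1,\dots,B_d)$, since it is the vanishing of the continuous functional
$$
\iint\mathbf 1\{\Phi(y)\ne\Phi(y')\}\prod_{i=1}^d\mathbf 1_{B_i}(y_i)\mathbf 1_{B_i}(y_i').
$$
It therefore holds for *all* $B_1,\dots,B_d\in\mathcal B$. When two of these sets coincide, antisymmetry forces $\Phi=0$ a.e. on the product.

By the pigeonhole principle, $\Phi=0$ a.e. on $B^d$ whenever $B$ is a union of at most $d-1$ members of $\mathcal B$. Any set $B$ with $\Phi=0$ a.e. on $B^d$ satisfies $\nu^{\otimes k}(B)^n\le z_n^k$, hence has measure at most $z^k$. Since $\mathcal C_x\in\mathcal B$ for almost all $x$, integration gives $\chi(k)\le z^k$.

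Now take $k=1$ and suppose that $\chi(1)=z>0$. Then almost every section has measure $z$, and so does every member of $\mathcal B$. Two members $B,B'$ must consequently coincide if $\phi=0$ a.e. on $(B\cup B')^d$. For $d\ge3$ this is always the case. For $d=2$ it is the case when $\nu(B\cap B')>0$, since the constant value of $\phi$ on $B\times B'$ is then zero.

Thus $\mathcal B$ consists of essentially disjoint sets $B_1,\dots,B_L$, with $Lz\le1$, and $L=1$ if $d\ge3$. The sets $S_i=\{x:\mathcal C_x=B_i\}$ partition $\mathcal S$ up to a null set. By the choice of $\mathcal C$, the kernel is a.e. constant on $S_{i_1}\times\dots\times S_{i_d}$, with the value that it takes on $B_{i_1}\times\dots\times B_{i_d}$. In particular it vanishes a.e. on $S_i^d$, so $\nu(S_i)\le z$. It follows that $\nu(S_i)=z=1/L$ for all $i$. Since $z<1$, we have $L\ge2$. Hence $d=2$ and $\phi$ is a balanced step kernel.

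In all other cases with $z>0$, we therefore have $\chi(1)<z$. Hölder's inequality for $\chi_n(\kappa)=\mathbb E[\pi^\kappa]$ then gives, for $k\ge2$,
$$\chi(k)\le\chi(1)^{1/k}\chi(k+1)^{1-1/k}<z^k.$$
This completes the proof. ∎

## 4. Appendix

### 4.1. The dimension $N$

**Lemma 4.1.** *Let $\phi\in L^2$ be nonzero, and let $r$ be the largest order of its nonzero Hoeffding components. Then $C^{-1}n^r\le N\le Cn^r$. If $\phi$ is antisymmetric, then (2) holds, with $r=d-1$ in the first case and $r=d$ in the second.*

*Proof.* The number $N$ is the dimension of the span of the coordinates of $A$ in $L^2(\mu)$. Their $S$-components span a space of dimension at most $C$ for each $S$, and vanish when $|S|>r$. This gives the upper bound.

A greedy choice produces at least $\binom nr/\binom dr^2$ subsets of $[n]$ of size $d$ whose pairwise intersections have fewer than $r$ elements. Attach to each of them a coordinate of $A$ with nonzero part of order $r$. These parts are orthogonal, which gives the lower bound.

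If $\phi$ is antisymmetric, integrating out two variables gives zero, so its components of order at most $d-2$ vanish. Hence $\phi=\phi_{[d]}+\partial\psi$, where $\psi=\int\phi(x,\cdot)\,d\nu(x)$. If $\phi_{[d]}=0$, then $\partial\phi=\partial\partial\psi=0$. Conversely, integrating the identity $\partial\phi=0$ over $x_0$ gives $\phi=\partial\psi$.

When $\phi_{[d]}\ne0$, the functions $\phi(x_I)$ with $|I|=d$ have nonzero orthogonal top components, so $N=\binom nd$. When $\partial\phi=0$, those with $1\in I$ span all the others. They are independent, because $\phi(x_I)$ is the only one among them with a nonzero component on $I\setminus\{1\}$. So $N=\binom{n-1}{d-1}$. ∎

### 4.2. Variance of a sum of squares

The next computation is similar to the variance bounds for quadratic forms of random tensors in [6].

**Lemma 4.2.** *Let $Q_1,\dots,Q_L$ be orthonormal linear combinations of the $e_\alpha$, and let $R=L^{-1}\sum_iQ_i^2$. Then $R_U=0$ for $|U|>2r$, and $\operatorname{Var}R\le Cn^{r-1}/L$. If $L=1$, we also have $\operatorname{Var}R\le C$.*

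*Proof.* Write $R=L^{-1}\sum_{\alpha,\beta}P_{\alpha\beta}e_\alpha e_\beta$. The matrix $P$ is an orthogonal projector of rank $L$, so $\sum P_{\alpha\beta}^2=L$. The component $(e_\alpha e_\beta)_U$ has $L^2$ norm at most $\|e_\alpha\|_4\|e_\beta\|_4\le C$. It vanishes unless
$$S_\alpha\,\triangle\,S_\beta\subset U\subset S_\alpha\cup S_\beta.$$
Denote this condition by $(\alpha,\beta)\sim U$. It implies $|U|\le2r$. It also implies that $S_\alpha=U_1\cup T$ and $S_\beta=U_2\cup T$, with $U_1\cup U_2=U$ and $T\cap U=\emptyset$.

If $U\ne\emptyset$, then $|T|\le r-1$, so at most $Cn^{r-1}$ pairs are related to $U$. Each pair is related to at most $2^r$ sets. By the Cauchy–Schwarz inequality,
$$
\operatorname{Var}R\le\frac C{L^2}\sum_{U\ne\emptyset}\Big(\sum_{(\alpha,\beta)\sim U}|P_{\alpha\beta}|\Big)^2\le\frac{Cn^{r-1}}{L^2}\sum_{\alpha,\beta}P_{\alpha\beta}^2=\frac{Cn^{r-1}}L.
$$

If $L=1$, then $P_{\alpha\beta}=a_\alpha a_\beta$ with $\sum a_\alpha^2=1$. Set $\rho(U_1)=\sum_{\alpha:\,S_\alpha\supset U_1}a_\alpha^2$, so that $\sum_{U_1}\rho(U_1)\le2^r$. The Cauchy–Schwarz inequality in the sum over $T$ gives
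$$\|R_U\|_2^2\le C\sum_{U_1\cup U_2=U}\rho(U_1)\rho(U_2).$$
Summing over $U$ proves the last claim. ∎

### 4.3. Cliques of a measurable relation

The following lemma is probably folklore. We apply it on $\mathcal S$ to the relation $\phi=0$, and on $\mathcal S^{k+1}$ to the relation stating that the $k+1$ values of $\phi$ coincide.

**Lemma 4.3.** *Let $Y_1,Y_2,\dots$ be i.i.d. with law $\eta$ on a standard Borel space $\mathcal T$, and let $\mathcal R\subset\mathcal T^d$ be measurable. Let $c_n$ be the probability that $(Y_{i_1},\dots,Y_{i_d})\in\mathcal R$ for all tuples in $[n]^d_{\ne}$, with $c_n=1$ for $n<d$. Call a measurable set $B$ a clique if $\eta^{\otimes d}(B^d\setminus\mathcal R)=0$. Then there is a clique of maximal measure $\omega$, and we have $c_n\ge\omega^n$ and $c_n^{1/n}\to\omega$.*

*Proof.* The sequence $(c_n)$ is submultiplicative, so $c_n^{1/n}$ has a limit, which we denote by $\omega$. Every clique satisfies $\eta(B)^n\le c_n$. It remains to find a clique of measure at least $\omega$ when $\omega>0$.

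Choose positive numbers $\beta_i<\omega$ tending to $\omega$. Since $c_n/\beta_i^n\to\infty$, there is $n_i\ge i$ at which this ratio is at least as large as all its earlier values. Condition on the event defining $c_{n_i}$. For $j\le n_i$, the law of $(Y_1,\dots,Y_j)$ then has a symmetric density with respect to $\eta^{\otimes j}$, bounded by
$$c_{n_i-j}/c_{n_i}\le\beta_i^{-j}.$$
Weak compactness in $L^2$ and a diagonal extraction give consistent symmetric limiting densities, bounded by $\omega^{-j}$. The density for $j=d$ vanishes outside $\mathcal R$.

These densities define an infinite exchangeable sequence. By de Finetti's theorem [13, Theorem 1.1], there is a random probability measure $\xi$ such that the $j$-dimensional marginals of this sequence are $\mathbb E[\xi^{\otimes j}]$. Thus $\xi^{\otimes d}(\mathcal R)=1$ almost surely, and $\mathbb E[\xi(B)^j]\le(\eta(B)/\omega)^j$ for every measurable $B$.

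Letting $j\to\infty$ gives $\xi(B)\le\eta(B)/\omega$ almost surely. Applying this to a countable generating algebra, we get $\xi\le\eta/\omega$ almost surely. For a realization with both properties, the set $\{d\xi/d\eta>0\}$ is a clique of measure at least $\omega$. ∎
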